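# The Price of a Monotonicity Wrapper: A Sharp Threshold for Goal-Oriented Data Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-oriented data discovery searches for columns whose addition improves a black-box task. The analysis of Metam assumes that the task's utility is monotone, and justifies this with a wrapper that discards harmful columns. We determine what such a wrapper can achieve when the task uses at most $k$ of its columns and scores them by a monotone submodular function. Wrappers may be randomized but keep no memory between calls, and utility is measured as gain over the unaugmented table.

Call a wrapper $\beta$-monotone if adding any set of columns preserves at least a $\beta$ fraction of its expected value. There is a sharp threshold at
$$\beta^*=\min_{0\le a\le1}(2-a)^{-a}\approx0.815 .$$
For $\beta<\beta^*$, polynomially many queries suffice to retain a constant fraction of the optimal utility. For $\beta>\beta^*$, this takes $2^{\Omega(k)}$ queries in the worst case, and the best fraction achievable with polynomially many queries is $k^{-1+\ln\beta/\ln\beta^*+o(1)}$. In particular, exactly monotone wrappers with polynomially many queries cannot beat keeping the best single column by more than polylogarithmic factors in the worst case.

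## I. Introduction

Joining more columns to a table can make a downstream task worse. A learner that selects its own features, for example, may be drawn to a poorer selection by a new column. Galhotra, Gong and Castro Fernandez [1] address this in Metam through their property P3. They propose that any utility can be made monotone by wrapping the task in a routine that ignores harmful augmentations. They then analyze discovery for monotone utilities.

Rejecting harmful columns does make the utility nondecreasing along one sequence of additions. The analysis needs more. Lemma 3 of [1] compares an optimal set with its union with the current solution, and neither set need lie on that sequence. The wrapped utility must therefore be monotone as a set function. We ask how much utility this costs.

Consider a task that greedily selects $k$ of the supplied columns under a monotone submodular score. Its utility is already close to monotone: adding columns always preserves a $1-1/e$ fraction of it [2]. One might expect the remaining defect to be removable at a constant price. We show that the worst-case price is a factor of nearly $k$, and we find the price of every partial repair.

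**Results.** Let $\theta(\beta)=\ln\beta/\ln\beta^*$. The table gives the best worst-case fraction of the optimal utility that a memoryless wrapper can retain with polynomially many queries. The lower bounds use a number of candidate columns polynomial in $k$.

| Required monotonicity | Best fraction of the optimum |
|---|---|
| $\beta<\beta^*\approx 0.815$ | a positive constant |
| $\beta^*\le\beta<1$ | $k^{\theta(\beta)-1+o(1)}$ |
| $\beta=1$ | between $1/k$ and $O(\log^2k/k)$ |

For example, guaranteeing that extra columns never cost more than 10% loses a factor of about $k^{0.48}$. Tightening this to 1% loses about $k^{0.95}$.

The lower bounds apply even if the wrapper only reports a number, is monotone only in expectation, and queries arbitrary sets of candidates. The matching algorithms return actual columns, and query only sets of at most $k$ of the columns they were given.

**Techniques.** The lower bound compounds a hidden gain over nested sets of candidates, an idea due to Dughmi and Vondrák [4]. Our construction brings the gain per level arbitrarily close to $1/\beta^*$ and sustains it until the total gain is nearly $k$. The algorithm draws a log-normally distributed number of columns from a distribution found by local search. The same constant emerges from both arguments.

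**Outline.** Section II defines the problem, and Section III discusses simple wrappers. Section IV gives the algorithm, Section V contains the proofs, and Section VI covers related work.

## II. Monotonicity Wrappers

We first define wrappers, then relate them to tasks and collect standard facts.

### A. Problem Definition

Let $\mathcal P$ be a set of $n\ge2$ candidate augmentations, and let $k\ge2$. A *score* is a monotone submodular function $f:2^{\mathcal P}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Write $f(i\mid R)=f(R\cup\{i\})-f(R)$ and
$$\mathrm{OPT}_f(S)=\max\{f(T):T\subseteq S,\ |T|\le k\}.$$

**Definition 1 (Wrapper).** A *$q$-query wrapper* is a randomized algorithm that receives $S\subseteq\mathcal P$, evaluates $f$ on at most $q$ adaptively chosen subsets of $\mathcal P$, and reports a number in $[0,\mathrm{OPT}_f(S)]$. Its expected report is $W_f(S)$. The wrapper is *proper* if it queries only subsets of $S$ of size at most $k$, returns one such subset, and reports its score.

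**Definition 2 (Ratio and monotonicity).** A wrapper has *ratio* $c$ if $W_f(S)\ge c\,\mathrm{OPT}_f(S)$ for all scores $f$ and all $S$. It is *$\beta$-monotone* if $W_f(S)\ge\beta W_f(T)$ for all scores $f$ and all $T\subseteq S$.

The second condition says that $W_f$ has monotonicity ratio at least $\beta$ in the sense of [5].

Different calls may share random bits. They may also share preprocessing, whose queries count towards $q$. They may not depend on which calls were made earlier. A routine with such memory can clamp each answer to be consistent with its previous ones, but the value it gives a table then depends on the order of the calls.

**Problem.** Given $\beta$, find the best ratio of a $\beta$-monotone wrapper with polynomially many queries.

### B. Tasks That Select Their Features

Given a score $f$, consider the task that selects $\min(k,|S|)$ columns of $S$ greedily and returns their score as its utility $u(S)$. Then $u(S)=f(S)$ for $|S|\le k$, and by [2],
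$$(1-1/e)\,\mathrm{OPT}_f(S)\le u(S)\le \mathrm{OPT}_f(S)=\max_{T\subseteq S}u(T).$$

A query to $u$ can be simulated by $O(nk)$ queries to $f$. So any memoryless routine that queries the task, discards some columns of $S$, and reports the utility of the rest is a wrapper. Conversely, a proper wrapper can be run with access to $u$ alone. Both sides of our results therefore apply to this task. Our hard scores take values in $[0,k]$, so dividing by $k$ gives the normalization of [1].

### C. Preliminaries

**Constants.** From now on, $a\approx0.545$ is the unique root in $(0,1)$ of $(2-a)\ln(2-a)=a$. It maximizes the strictly concave function $y\mapsto y\ln(2-y)$ on $[0,1]$. Put
$$b=1-a,\qquad \kappa=2-a=1+b,\qquad \tau=\ln\kappa=a/\kappa,\qquad\beta^*=\kappa^{-a}.$$

**Poisson extension.** Fix a nonempty $S$, and let $M=\max_{i\in S}f(\{i\})$. Then $M\le\mathrm{OPT}_f(S)\le kM$.

For $z\in\mathbb R_{\ge0}^S$, let $R(z)$ contain each $i$ independently with probability $1-e^{-z_i}$. Put $F(z)=\mathbb E f(R(z))$, as in [8]. Differentiation gives, for all $i,j$ including $i=j$,
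$$
\begin{aligned}
\partial_iF&=\mathbb E f(i\mid R)\in[0,M],\\
\partial_i\partial_jF&=\mathbb E\,[f(i\mid R\cup\{j\})-f(i\mid R)]\in[-M,0].
\end{aligned}\tag{1}
$$
Hence $F$ is concave along nonnegative directions.

Let $\Delta$ be the probability simplex on $S$. For $p\in\Delta$, the set $R(xp)$ is distributed as the set of outcomes of $N\sim\mathrm{Poisson}(x)$ independent draws from $p$.

**Two standard facts.**

- If $R$ contains each element of $O$ independently with probability $r$, then $\mathbb Ef(R)\ge rf(O)$ [7].
- If $s$ counts the successes in $t$ draws without replacement, then $\Pr[s\ge\mathbb Es+yt]\le e^{-2y^2t}$ for $y>0$ [6].

## III. Towards Near-Monotone Wrapping

### A. Baseline Wrappers

- **Drop harmful columns.** Scan $S$ in a fixed order and keep a column if it helps. This is not monotone for general utilities. If $u(\emptyset)=0$, $u(\{1\})=1/2$, $u(\{2\})=1$ and $u(\{1,2\})=0$, it reports $1$ on $\{2\}$ and $1/2$ on $\{1,2\}$.
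- **Exhaustive search** is monotone with ratio $1$, but uses $n^{O(k)}$ queries.
- **The best single column** is monotone with ratio $1/k$.
- **Greedy** has ratio $1-1/e$. Any wrapper with ratio $c$ is $c$-monotone, since $\mathrm{OPT}_f$ is monotone. This argument stops at $1-1/e\approx0.632$, the best ratio possible with polynomially many queries [3].

### B. Changing the Benchmark

To go further, we replace $\mathrm{OPT}_f$ by a monotone benchmark that is smaller by a constant factor but easier to approximate. The benchmark is the best expected score of a random number of independent draws from a single distribution on $S$.

The number of draws is spread over many scales. In the hardest instances, the score of $x$ draws then grows like a power $x^y$. A hidden set of columns can outperform typical columns by a factor $(2-y)^y$ on such an instance, and the worst exponent is $y=a$. Section V proves both the lower bound and the algorithmic guarantee suggested by this picture.

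## IV. The Wrapper Algorithm

### A. Overview

The algorithm has one parameter $\delta\in(0,1)$. Integrals are over $\mathbb R$. Define
$$v(t)=\sqrt{\delta/\pi}\;e^{-\delta t^2},\qquad g(t)=\big(2v(t)+v'(t)\big)_+=(2-2\delta t)_+\,v(t).$$
The following positive constants depend only on $\delta$:
$$Z=\int g(t)e^t\,dt,\qquad c_1=\int v(t)\big(1-e^{-e^t/\kappa}\big)dt,$$
$$\xi=\delta\min\{1,c_1/Z\},\qquad\lambda=\tfrac{\xi}{20}\,e^{-1-1/\delta}.$$

With $x_t=\lambda ke^t$, define the *value* and the *potential* of $p\in\Delta$ by
$$V(p)=\int v(t)\,F(x_tp/\kappa)\,dt,\qquad \Phi(p)=\frac1{\lambda kZ}\int g(t)\,F(x_tp)\,dt .$$
The benchmark is $V^*(S)=\max_{p\in\Delta}V(p)$, with $V^*(\emptyset)=0$. It is monotone in $S$, because the simplex on a subset of $S$ is a face of $\Delta$.

The algorithm looks for a point $p$ at which
$$\operatorname{gap}(p)=\max_{p'\in\Delta}\langle\nabla\Phi(p),p'-p\rangle$$
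is small, and then samples from $p$. Put $\zeta=\xi/(5k)$, $\sigma=\zeta/k$ and $J=\lceil1/(\sigma\zeta)\rceil$.

> **Algorithm 1.** Input: $S\subseteq\mathcal P$.
> 1. If $S=\emptyset$, return $\emptyset$. Otherwise choose any $p_0\in\Delta$.
> 2. For $r=0,\dots,J-1$, let $i$ index a largest coordinate of Estimate-Gradient$(p_r)$, and set $p_{r+1}=(1-\sigma)p_r+\sigma e_i$.
> 3. Let $p=p_r$ for a uniformly random $r\in\{0,\dots,J-1\}$.
> 4. Draw $t$ with density $v$, and draw $N\sim\mathrm{Poisson}(x_t/\kappa)$.
> 5. Return the set of outcomes of $\min(N,k)$ independent draws from $p$.

### B. Subroutine and Generalization

**Estimate-Gradient$(p)$.** Draw $t$ with density $g(t)e^t/Z$, and draw $N\sim\mathrm{Poisson}(x_t)$. Let $R$ be the set of outcomes of $N$ independent draws from $p$. Record the vector $(f(i\mid R))_{i\in S}$ if $N<k$, and the zero vector otherwise. Return the average of $\Theta(\zeta^{-2}\log n)$ independent records.

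**Interpolate$(\theta,\ell)$.** This variant trades utility for monotonicity, given $\theta\in(0,1)$. Run Algorithm 1 independently $\ell$ times, and let $\widehat W$ be the average score. The number $M^{1-\theta}\widehat W^{\theta}$ lies between $M$ and $\widehat W$. Return either the best single column or the output of a uniformly chosen run. Choose between the two with probabilities that make the conditional expected score equal to $M^{1-\theta}\widehat W^\theta$.

## V. Performance Guarantees

We state the main theorem and deduce it from one hardness result and two algorithmic results. Implied constants do not depend on $n$, $k$ or $q$.

**Theorem 1.** Fix $\beta\in(0,1]$.

1. If $\beta<\beta^*$, there is a proper $\beta$-monotone wrapper with ratio $c(\beta)>0$ and $O(k^5n\log n)$ queries.
2. If $\beta>\beta^*$ and $c>0$, there is a constant $D$ such that, for $n\ge Dk^2$ and large $k$, every $\beta$-monotone wrapper with ratio $c$ makes $2^{\Omega(k)}$ queries.
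3. If $\beta\ge\beta^*$ and $\epsilon>0$, there is a proper $\beta$-monotone wrapper with ratio $\Omega(k^{\theta(\beta)-1-\epsilon})$ and $O(k^5n\log n)$ queries. Conversely, there is a constant $D$ such that, for $n\ge k^D$, every $\beta$-monotone $q$-query wrapper has ratio
$$O\big(k^{\theta(\beta)-1+\epsilon}\log k\,\log(kq)\big).$$
For $\beta=1$, both bounds hold with $\epsilon=0$.

*Proof.* Part 1 is Theorem 3. The wrapper in part 3 comes from Theorem 4 if $\beta<1$, and is the best single column if $\beta=1$.

For part 2, choose $C\in(1/\beta,1/\beta^*)$ and a constant $m$ with $(\beta C)^{-m}\le c/2$. Theorem 2 gives $\ln(kq)\ge c\beta^mk/(2Km)$.

For the converse in part 3, choose $C\in(1,1/\beta^*)$ with $C^{\theta(\beta)+\epsilon}\ge1/\beta$. If $\beta=1$, any such $C$ works with $\epsilon=0$. Apply Theorem 2 with $m=\lceil\log_Ck\rceil$. Then $C^{-m}\le1/k$, $\beta^{-m}\le(Ck)^{\theta(\beta)+\epsilon}$, and $7k^2d^{2m}=k^{O(1)}$. ∎

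### A. Hardness

**Theorem 2.** For every $C\in(1,1/\beta^*)$ there are constants $d,K$ with the following property. If $m,q\ge1$ are integers, $n\ge7k^2d^{2m}$ and $\beta\in(0,1]$, then the ratio $c$ of any $\beta$-monotone $q$-query wrapper satisfies
$$c\le\beta^{-m}\Big(C^{-m}+\frac{Km\ln(kq)}{k}\Big).$$

**Construction.** For $\eta\in(0,b]$, let
$$C_\eta=\kappa^a\Big(\frac{1+b\eta}{1+\eta}\Big)^{b}.$$
This tends to $1/\beta^*$ as $\eta\to0$, so we can fix $\eta$ with $C_\eta\ge C$. Increasing $C$ only strengthens the claim, so assume $C=C_\eta$.

Put $d=\lceil4/\eta\rceil$ and $L=\lceil8\eta^{-2}\ln(kq)\rceil$. For $0\le j\le m$, define
$$n_j=kd^{m-j},\qquad L_j=(m+1-j)L,\qquad \varepsilon_j=C^{j-m}k^{b},$$
$$\varphi_j(t)=\min\{t,\ L_j+\varepsilon_jt^a\}.$$

For $|S|=n_j$, the *level-$j$ score* is
$$f_{j,S}(X)=\min\{k,\ |X\setminus S|+\varphi_j(|X\cap S|)\}.$$
At level $0$ the columns of $S$ are highly redundant. At level $m$ they contribute additively.

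Consecutive levels are linked by a *hybrid score*. Let $j<m$ and $A\subset S$, with $|S|=n_j$ and $|A|=n_{j+1}$. Using the function $H$ from Lemma 1 below, define for $Y\subseteq S$
$$G(Y)=L_{j+1}\mathbf 1[Y\ne\emptyset]+L\,\mathbf 1[Y\not\subseteq A]+\varepsilon_jH(|Y\setminus A|,|Y\cap A|),$$
and for $X\subseteq\mathcal P$
$$h(X)=\min\Big\{k,\ \min_{Y\subseteq X\cap S}\big(G(Y)+|X\setminus Y|\big)\Big\}.$$
We will see that $h$ looks like level $j$ to a wrapper called on $S$, and like level $j+1$ to a wrapper called on $A$.

*Proof of Theorem 2.* By Lemma 2 below, all these functions are scores. Let $w_j$ be the average of $W_{f_{j,S}}(S)$ over all $S$ of size $n_j$. Since $n_m=k$ and $\varphi_m(k)=k$, while $\mathrm{OPT}_{f_{0,S}}(S)=\varphi_0(k)$, we have
$$w_m\ge ck,\qquad w_0\le(m+1)L+C^{-m}k.\tag{2}$$

Fix $j<m$, and draw the nested pair $A\subset S$ uniformly at random. For a set $X$, write $x=|X\cap(S\setminus A)|$, $s=|X\cap A|$ and $t=x+s$.

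*The call on $S$.* Condition on $S$ and fix $X$. By Lemma 2(a), $h(X)\ne f_{j,S}(X)$ requires both $t>L$ and $s>\eta x$. The latter implies $s>\eta t/2$. The variable $s$ is hypergeometric with mean $t/d\le\eta t/4$. So the two values differ with probability at most $e^{-\eta^2L/8}\le1/(kq)$.

Now fix the wrapper's coins and run it on input $S$ with oracle $f_{j,S}$. Its queries do not depend on $A$. With probability at least $1-1/k$, the oracle $h$ gives the same answers to all of them, and hence the same report. All reports lie in $[0,k]$, so
$$\mathbb E\,W_h(S)\le w_j+1 .$$

*The call on $A$.* Condition on $A$ and fix $X$. If $|X|\ge2n_0$, then $|X\setminus S|\ge k$. Otherwise, a union bound over the $L$-subsets of $X\setminus A$, together with $n\ge 7n_0^2$, gives
$$\Pr[x\ge L]\le\Big(\frac{2n_0^2}{n-n_0}\Big)^L\le3^{-L}\le\frac1{kq}.$$
By Lemma 2(b), $h(X)\ne f_{j+1,A}(X)$ with probability at most $1/(kq)$. Running the wrapper on input $A$ with oracle $f_{j+1,A}$ and arguing as before gives
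$$\mathbb E\,W_h(A)\ge w_{j+1}-1 .$$

*Combining the levels.* For every hybrid, $W_h(S)\ge\beta W_h(A)$. Hence $\beta w_{j+1}\le w_j+2$, and by induction $\beta^mw_m\le w_0+2m$. With (2), this gives
$$\beta^mck\le C^{-m}k+(m+1)L+2m,$$
which is the claimed bound. ∎

It remains to construct $H$ and verify the properties of the hybrid.

**Lemma 1.** For $\eta\in(0,b]$, there is a continuous function $H:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ such that:

1. $H$ is nondecreasing, and each increment $H(z+e_i)-H(z)$ is nonincreasing in both coordinates of $z$;
2. $H(x,s)\ge(x+s)^a$, with equality if $s\le\eta x$;
3. $H(0,s)=C_\eta s^a$.

*Proof.* Define a symmetric function $B$ by $B(0,0)=0$ and
$$B(x,y)=x^a+\tfrac a\kappa\,y\,x^{-b}\qquad(0\le y\le x,\ x>0).$$
In this region,
$$B_x=ax^{-b}\Big(1-\frac{by}{\kappa x}\Big),\qquad B_y=\frac a\kappa x^{-b}.$$
Since $1-b/\kappa=1/\kappa$, we have $B_x\ge B_y>0$, with equality on the diagonal. So the symmetric extension is $C^1$ away from the origin. In the same region,
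$$B_{yy}=0,\qquad B_{xy}<0,\qquad B_{xx}=-ab\,x^{-b-2}(x-y)\le0 .$$

Put $\mu=1+b\eta$ and $\nu=\kappa/\mu$. Since $\eta\le1$, we have $1\le\nu\le1/\eta$. Define
$$H(x,s)=\begin{cases}(x+s)^a,&s\le\eta x,\\ \mu(1+\eta)^{-b}\,B(x,\nu s),&s\ge\eta x.\end{cases}$$

In the middle cone $\eta x\le s\le x/\nu$, the second expression equals $(1+\eta)^{-b}x^{-b}(\mu x+as)$. This is the tangent line of $s\mapsto(x+s)^a$ at $s=\eta x$. So the two expressions have the same values and $s$-derivatives on the ray $s=\eta x$. Differentiating along the ray shows that their $x$-derivatives agree as well.

Thus $H$ is continuous, and $C^1$ away from the origin. Within each of the three cones, its first partial derivatives are positive and all its second partial derivatives are nonpositive. Both first partial derivatives are therefore nonincreasing in both coordinates. Integrating them gives property 1.

Property 2 holds in the first cone by definition, and in the middle cone by concavity of $s\mapsto(x+s)^a$. In the last cone, $\nu s\ge x$, we have $B_y\ge B_x$ at $(x,\nu s)$, and so $H_s\ge H_x$. Hence $H$ does not decrease as we move into this cone along a line with $x+s$ constant. This proves property 2.

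Finally, $H(0,s)=\mu(1+\eta)^{-b}\nu^as^a=C_\eta s^a$. ∎

**Lemma 2.** The functions $f_{j,S}$ and $h$ are scores. For $X\subseteq \mathcal P$, let $x=|X\cap(S\setminus A)|$, $s=|X\cap A|$ and $t=x+s$.

(a) If $t\le L$ or $s\le\eta x$, then $h(X)=f_{j,S}(X)$.

(b) If $x\le L$ or $|X\setminus S|\ge k$, then $h(X)=f_{j+1,A}(X)$.

*Proof.* A nondecreasing concave function of cardinality is monotone submodular. Sums and truncation at $k$ preserve both properties, so $f_{j,S}$ is a score.

The function $G$ is monotone submodular by Lemma 1, and $G(\emptyset)=0$. The inner minimum in $h$ is the standard convolution with a modular function [14]. To check its submodularity, take minimizers $Y_1,Y_2$ for $X_1,X_2$. Use $Y_1\cup Y_2$ for $X_1\cup X_2$ and $Y_1\cap Y_2$ for $X_1\cap X_2$, noting that $|X\setminus Y|=|X|-|Y|$. To check monotonicity for $X_1\subseteq X_2$, use $Y_2\cap X_1$ for $X_1$. So $h$ is a score.

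Write $h(X)=\min\{k,|X\setminus S|+I\}$, where
$$I=\min_{Y\subseteq X\cap S}\big(G(Y)+t-|Y|\big).$$
A concave function on an interval is minimized at an endpoint. So for every level $j$ and every $t\ge 0$,
$$\min_{0\le r\le t}\big(L_j\mathbf 1[r>0]+\varepsilon_jr^a+t-r\big)=\varphi_j(t).\tag{3}$$

There are two kinds of sets $Y$ in the definition of $I$.

- If $Y\not\subseteq A$, then $G(Y)\ge L_j+\varepsilon_j|Y|^a$ by Lemma 1. By (3), these sets give values at least $\varphi_j(t)$.
- If $Y\subseteq A$, then $G(Y)=L_{j+1}\mathbf 1[Y\neq\emptyset]+\varepsilon_{j+1}|Y|^a$. By (3), the minimum over these sets is exactly $x+\varphi_{j+1}(s)$.

*(a)* We show that $I=\varphi_j(t)$. If $t\le L$, every nonempty $Y$ has $G(Y)\ge L\ge t$, so $I=t=\varphi_j(t)$.

Now suppose $t>L$ and $s\le\eta x$, so that $x>0$. The choices $Y=\emptyset$ and $Y=X\cap S$ give $I\le\varphi_j(t)$. It remains to show that $x+\varphi_{j+1}(s)\ge\varphi_j(t)$.

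This is immediate if $\varphi_{j+1}(s)=s$. Otherwise $L_{j+1}+\varepsilon_{j+1}s^a<s$, which implies $s>L$ and $\varepsilon_js^{-b}<1$. Concavity then gives $\varepsilon_jt^a\le\varepsilon_js^a+ax$. Also $L<s\le\eta x\le bx$. Therefore
$$\varphi_j(t)\le L_{j+1}+L+\varepsilon_js^a+ax\le L_{j+1}+\varepsilon_{j+1}s^a+x=\varphi_{j+1}(s)+x .$$

*(b)* If $|X\setminus S|\ge k$, both sides equal $k$. Suppose $x\le L$. Replacing a set $Y\not\subseteq A$ by $Y\cap A$ lowers $G(Y)$ by at least $L$ and lowers $|Y|$ by at most $x$. So some minimizer lies in $A$, and $I=x+\varphi_{j+1}(s)$. Since $|X\setminus S|+x=|X\setminus A|$, the claim follows. ∎

### B. Quality Guarantees

**Notation.** Let $\Lambda_\delta=(\kappa^a+2\kappa\delta)\,e^{\delta\tau^2}$. It tends to $1/\beta^*$ as $\delta\to0$.

**Theorem 3.** Algorithm 1 is a proper wrapper with $O(k^5n\log n)$ queries. For every score $f$ and every $S$,
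$$\frac{(1-\delta)^2}{\Lambda_\delta}V^*(S)\le W_f(S)\le V^*(S),\qquad V^*(S)\ge\lambda c_1\,\mathrm{OPT}_f(S).$$
Consequently, for every $\beta<\beta^*$ and sufficiently small $\delta$, it is $\beta$-monotone and has a positive constant ratio.

*Proof.* Properness and the query bound are part of Lemma 4 below. We may assume $\mathrm{OPT}_f(S)>0$.

*The benchmark.* Let $p'$ be uniform on an optimal set $O$. Given $t$, the set $R(x_tp'/\kappa)$ contains each element of $O$ independently with a common probability. Since $|O|\le k$ and $\lambda\le1$, this probability is at least
$$1-e^{-\lambda e^t/\kappa}\ge\lambda\big(1-e^{-e^t/\kappa}\big).$$
Hence $V^*(S)\ge\lambda c_1\mathrm{OPT}_f(S)\ge\lambda c_1M$.

*The search.* Let $p$ be the point chosen in step 3. Lemmas 3 and 4 below give
$$V^*(S)\le\Lambda_\delta\,\mathbb EV(p)+\lambda Z\xi M\le\Lambda_\delta\,\mathbb EV(p)+\delta V^*(S).\tag{4}$$

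*Truncation to $k$ draws.* Fix $p$, and let $\omega_j$ be the expected score of $j$ independent draws from $p$. This sequence is nondecreasing with $\omega_0=0$, and it is concave by submodularity.

For $N$ as in step 4, we have $V(p)=\mathbb E\,\omega_N$. The expected output given $p$ is $U(p)=\mathbb E\,\omega_{\min(N,k)}\le V(p)$. Concavity gives
$$V(p)-U(p)\le\frac{\omega_k}k\,\mathbb E(N-k)_+,\qquad U(p)\ge\frac{\omega_k}k\,\mathbb E\min(N,k).$$
It follows that $U(p)\ge\big(1-\mathbb E(N-k)_+/\mathbb EN\big)V(p)$. Using $(N-k)_+\le N(N-1)/k$,
$$\frac{\mathbb E(N-k)_+}{\mathbb EN}\le\frac\lambda\kappa\cdot\frac{\mathbb Ee^{2t}}{\mathbb Ee^t}=\frac\lambda\kappa\, e^{3/(4\delta)}\le\delta .$$
So $(1-\delta)V(p)\le U(p)\le V(p)$. Together with (4), this proves the bounds on $W_f(S)$.

*Monotonicity.* Choose $\delta$ with $(1-\delta)^2/\Lambda_\delta\ge\beta$. For $T\subseteq S$,
$$W_f(S)\ge\beta V^*(S)\ge\beta V^*(T)\ge\beta W_f(T).\qquad∎$$

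The next lemma is where the threshold enters the algorithm.

**Lemma 3.** For all $p,p'\in\Delta$,
$$V(p')\le\Lambda_\delta V(p)+\lambda kZ\operatorname{gap}(p).$$

*Proof.* Put $z=x_tp$ and $z'=x_tp'/\kappa$. Define $\psi(t)=F(z)$ and $E(t)=F(z+z')$. Since $dx_t/dt=x_t$,
$$\psi'(t)=\langle\nabla F(z),z\rangle,\qquad E'(t)=\langle\nabla F(z+z'),z+z'\rangle .$$

Concavity along nonnegative directions gives three inequalities:
$$
\begin{aligned}
F(z)&\le E(t)-\langle\nabla F(z+z'),z'\rangle,\\
F(z')&\le E(t)-\langle\nabla F(z+z'),z\rangle,\\
E(t)&\le\psi(t)+\langle\nabla F(z),z'\rangle .
\end{aligned}
$$

The first two add up to $F(z')+\psi\le2E-E'$. Integrate this against $v$, and then integrate by parts. Boundary terms vanish here and below, because $F$ is bounded and the weights tend to zero. Since $E\ge0$,
$$V(p')+\int v\psi\le\int(2v+v')E\le\int gE .$$

By the third inequality and the definition of $\Phi$,
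$$\int gE\le\int g\psi+\frac{\lambda kZ}{\kappa}\langle\nabla\Phi(p),p'\rangle .$$
Moreover, $\langle\nabla\Phi(p),p'\rangle\le\langle\nabla\Phi(p),p\rangle+\operatorname{gap}(p)$. Since $g$ is absolutely continuous,
$$\lambda kZ\,\langle\nabla\Phi(p),p\rangle=\int g\psi'=-\int g'\psi .$$
Combining these, and using $\operatorname{gap}(p)\ge0$ and $\kappa>1$, we obtain
$$V(p')\le\int\big(g-g'/\kappa-v\big)\,\psi+\lambda kZ\operatorname{gap}(p).\tag{5}$$

Since $x_t/\kappa=x_{t-\tau}$, we have $V(p)=\int v(t+\tau)\psi(t)\,dt$. As $\psi\ge0$, it suffices by (5) to prove
$$g(t)-g'(t)/\kappa-v(t)\le\Lambda_\delta\,v(t+\tau)\qquad(t\ne1/\delta).\tag{6}$$

For $t>1/\delta$, the left side is $-v(t)<0$. For $t<1/\delta$, put $y=2\delta t<2$. Then $g=(2-y)v$ and $g'=-\big(2\delta+y(2-y)\big)v$. The left side of (6) equals $\big(Q(y)+2\delta/\kappa\big)v(t)$, where
$$Q(y)=(2-y)(1+y/\kappa)-1 .$$

The quadratic $Q$ is concave, with $Q(a)=1$ and $Q'(a)=-a/\kappa=-\tau$. Hence
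$$Q(y)\le1-\tau(y-a)\le e^{-\tau(y-a)}=\kappa^ae^{-\tau y}.$$
Also $2\delta/\kappa\le2\kappa\delta\,e^{-\tau y}$, because $y<2$. Finally, $e^{-\tau y}v(t)=e^{\delta\tau^2}v(t+\tau)$. This proves (6). ∎

The search itself follows the usual Frank–Wolfe analysis for a smooth nonconcave objective [12].

**Lemma 4.** Steps 1–3 make $O(k^5n\log n)$ queries, all on subsets of $S$ of size at most $k$. The resulting point satisfies $\mathbb E\operatorname{gap}(p)\le\xi M/k$.

*Proof.* On the support of $g$ we have $x_t\le\lambda ke^{1/\delta}=\xi k/(20e)$. By (1), $\partial_i\Phi(p)=\mathbb Ef(i\mid R)\in[0,M]$, with $R$ as in Estimate-Gradient. Also $|\partial_i\partial_j\Phi|\le kM$. Since $\Phi(0)=0$, we have $0\le\Phi\le M$ on $\Delta$.

A record is replaced by zero with probability
$$\Pr[N\ge k]\le\mathbb E\,\frac{x_t^k}{k!}\le\Big(\frac{\xi}{20}\Big)^k\le\frac\zeta2 .$$
So each coordinate of the estimate has bias at most $\zeta M/2$. The records lie in $[0,M]^S$. By Hoeffding's inequality and a union bound, $\Theta(\zeta^{-2}\log n)$ records suffice to make the expected total $\ell_\infty$ error at most $\zeta M$.

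The chosen coordinate of $\nabla\Phi(p_r)$ is within twice this error of the largest one. Taylor's formula and $\|e_i-p_r\|_1\le2$ give
$$
\begin{aligned}
\mathbb E[\Phi(p_{r+1})-\Phi(p_r)]&\ge\sigma\big(\mathbb E\operatorname{gap}(p_r)-2\zeta M\big)-2\sigma^2kM\\
&=\sigma\big(\mathbb E\operatorname{gap}(p_r)-4\zeta M\big).
\end{aligned}
$$
Summing over $r$ yields
$$\mathbb E\operatorname{gap}(p)\le \frac{M}{\sigma J}+4\zeta M\le5\zeta M=\frac{\xi M}k .$$

There are $O(k^3)$ iterations, each with $O(k^2\log n)$ records. A record makes at most $n+1$ queries, and makes them only when $|R|\le k-1$. ∎

We finish with the wrapper that matches the lower bound above the threshold.

**Theorem 4.** Let $\beta^*\le\beta<1$ and $0<\theta<\theta(\beta)$. For suitable constants $\delta$ and $\ell$, Interpolate$(\theta,\ell)$ is a proper $\beta$-monotone wrapper with ratio $\Omega(k^{\theta-1})$ and $O(k^5n\log n)$ queries.

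*Proof.* Since $(\beta^*)^\theta>\beta$, we can choose $\beta_0<\beta^*$ and $\gamma\in(0,1)$ with $(1-\gamma)\beta_0^\theta\ge\beta$. By Theorem 3, we can choose $\delta$ so that Algorithm 1 is $\beta_0$-monotone with a constant ratio $c_0$. Let $W$ be its expected score on $S$. If $\mathrm{OPT}_f(S)=0$, all values vanish, so assume $W>0$.

Each run scores between $0$ and $\mathrm{OPT}_f(S)\le W/c_0$. Hence $\operatorname{Var}\widehat W\le W^2/(c_0\ell)$. Taking $\ell=\lceil1/(c_0\gamma^2)\rceil$ gives $\mathbb E|\widehat W/W-1|\le\gamma$.

For $y\ge0$ we have $y^\theta\ge1-|y-1|$. Together with Jensen's inequality, this shows that the expected output $W'$ of Interpolate satisfies
$$(1-\gamma)\,M^{1-\theta}W^\theta\le W'\le M^{1-\theta}W^\theta .$$

As functions of $S$, the quantity $M$ is monotone and $W$ is $\beta_0$-monotone. So $W'$ is $(1-\gamma)\beta_0^\theta$-monotone. Since $M\ge\mathrm{OPT}_f(S)/k$, its ratio is at least $(1-\gamma)c_0^\theta k^{\theta-1}$. ∎

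## VI. Related Work

**Goal-Oriented Discovery.** Metam [1] proves an exponential query lower bound for unrestricted utilities and a greedy guarantee for monotone ones. Our results concern its proposed reduction from the first setting to the second. They do not say that Metam performs badly on the tasks of Section II-B, where greedy search on small sets already works. They show that a memoryless wrapper cannot efficiently supply monotonicity without a large loss, even for those tasks.

**Restoring Monotonicity.** Saks and Seshadhri [16] study local filters that make an arbitrary function monotone while changing few of its values. Gergatsouli, Lucier and Tzamos [17] restore monotonicity of a black-box algorithm while nearly preserving its average value, at a query cost exponential in the number of parameters. We assume submodular structure, require a guarantee on every input, and measure partial monotonicity.

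**Amplifying a Symmetry Gap.** The closest lower bound that we know is due to Dughmi and Vondrák [4], following Dobzinski [18]. They prove polynomial inapproximability for truthful-in-expectation mechanisms with submodular valuations, including approximately truthful mechanisms for auctions. Iterating a symmetry-gap construction [13] over nested scales is their idea. Our lower bound assumes only approximate monotonicity under inclusion, and it gives the exact threshold and exponent for that requirement. The way we conceal $S\setminus A$ from the call on $A$ is related to the hidden-set constructions of Svitkina and Fleischer [15].

**Optimizing over Distributions.** Optimization over a fixed range of Poisson-rounded distributions comes from Dughmi, Roughgarden and Yan [8]. An approximate value-oracle version appears in [9]. Those works rely on concavity of the objective for sums of matroid rank functions. Local search on an auxiliary potential was used for submodular maximization by Filmus and Ward [10], and in continuous form by Zhang et al. [11]. Rubinstein and Zhao [19] show that a random budget improves greedy's ratio against the optimum for the realized budget. Our benchmark instead uses one sampling distribution for all budgets. To our knowledge, the constant $\beta^*$ and the trade-off in Theorem 1 are new.

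## VII. Conclusions

We determined the worst-case cost of memoryless monotonicity wrappers for tasks that select $k$ columns under a monotone submodular score. Any monotonicity factor below $\beta^*\approx0.815$ is available at a constant loss in utility. With polynomially many queries, any larger factor $\beta$ costs $k^{1-\theta(\beta)+o(1)}$, which rises to nearly $k$ for exact monotonicity.

We have not optimized the constant ratio in Theorem 3, and our bound on it tends to zero as $\beta$ approaches $\beta^*$. The best constant for each $\beta<\beta^*$ remains open, as does the precise subpolynomial behavior at $\beta=\beta^*$.
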